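# Matrix Mean Estimation Beyond Two-Sided Variance: Optimal Rates and Applications to Streaming PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix Bernstein inequality, its heavy-tailed analogs, and the gap-free analysis of Oja's algorithm in [GKTY26] all measure noise by the larger of two matrix variances. The larger can be $d$ times the smaller. We show that the smaller suffices when the mean is symmetric, as it is in PCA, and we determine the price. Given $n\ge \mathrm{polylog}(d)$ i.i.d. $d\times d$ matrices with a symmetric mean and *one* variance at most $V$, the minimax operator norm error at constant confidence is
$$\Theta\Big(\log\log d\cdot\sqrt{\tfrac{V\log d}{n}}\Big).$$
A single-pass, polynomial-time estimator attains this rate. The factor $\log\log d$, absent from the two-sided rate, comes from triangular truncation. It disappears if the noise covariance is known, and moves to a lower-order term if the noise is bounded. We also show that the gap-free guarantee for Oja's algorithm needs only one variance.

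## 1 Introduction

Let $A_1,\dots,A_n\in\mathbb R^{d\times d}$ be i.i.d. with a symmetric mean $\Sigma$. The samples themselves need not be symmetric, so the noise $E=A_1-\Sigma$ has two variances,
$$V_{\rm col}=\|\mathbb E[E^\top E]\|,\qquad V_{\rm row}=\|\mathbb E[EE^\top]\|.$$
Gu, Kumar, Tian and Yang [GKTY26] recently showed that Oja's algorithm solves gap-free PCA for $\Sigma\succeq0$ given only a bound on $V_{\max}=\max\{V_{\rm col},V_{\rm row}\}$. The same parameter governs their offline baseline, the matrix Bernstein inequality. Their lower bound uses symmetric samples, so it does not distinguish $V_{\max}$ from $V_{\min}=\min\{V_{\rm col},V_{\rm row}\}$.

The distinction matters. A bound on $V_{\rm col}$ says that $A_tw$ estimates $\Sigma w$ with bounded variance for each unit $w$, which is the usual assumption on a stochastic gradient. It allows $V_{\rm row}=dV_{\rm col}$. In that case the empirical mean can need $\Omega(d)$ samples, even after symmetrization. If the mean is unrestricted, so does every estimator (Section 2.3). Symmetry, however, gives two noisy readings of each off-diagonal entry, and we ask whether they can be exploited.

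> *Does a symmetric mean need both matrix variances, or can it be learned at the rate set by the smaller one?*

### 1.1 Our results

Write $\zeta$ for the failure probability, $L=\log(d/\zeta)$, and $\ell=\log\log d$. Theorem 1 gives an estimator with
$$\|\widehat\Sigma-\Sigma\|=O\Big(\ell\sqrt{V_{\min}L/n}\Big)$$
once $n=\Omega(\ell^2L\log d)$. It needs an upper bound on $V_{\min}$ and no other information about the noise. The entries may be dependent and heavy-tailed, and $\Sigma$ may have any rank.

Theorem 2 shows that this rate is optimal, *including the factor $\ell$*, whenever $L\le\exp(\sqrt{\log d})$. That range contains all constant and inverse-polynomial $\zeta$. We do not determine the rate for smaller $\zeta$.

The factor $\ell$ requires both heavy tails and an unknown covariance. If the covariance is known, a linear map turns the samples into *symmetric* unbiased samples of variance at most $V_{\min}$, with no loss in the constant (Proposition 2). If $\|E\|\le M$ almost surely, Theorem 3 attains the leading term of matrix Bernstein with $V_{\min}$ in place of $V_{\max}$.

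| Work | Further assumption | Operator norm error |
|---|---|---|
| Matrix Bernstein [Tro15] | $\lVert E\rVert\le M$ | $O(\sqrt{V_{\max}L/n}+ML/n)$ |
| [Min18] | none | $O(\sqrt{V_{\max}L/n})$ |
| **Theorems 1 and 2** | none | $\Theta(\ell\sqrt{V_{\min}L/n})$ |
| **Proposition 2** | known covariance | $O(\sqrt{V_{\min}L/n})$ |
| **Theorem 3** | $\lVert E\rVert\le M$ | $O(\sqrt{V_{\min}L/n}+\ell ML/n)$ |

*Table 1: Rates for a symmetric mean, for large enough $n$. The ratio $V_{\max}/V_{\min}$ can equal $d$.*

Finally, Theorem 4 shows that Oja's algorithm, in $O(d)$ space, meets the constant-probability sample bound of [GKTY26, Theorem 1] with $V_{\rm col}$ in place of $V_{\max}$.

### 1.2 Our techniques

**Choosing which triangle to read.** Suppose $V_{\rm col}$ is small. Then only a few row directions can be very noisy, and symmetry lets us read those rows off the corresponding columns. Repeating this at every scale sorts directions into $J\approx\log d$ levels, after which we keep one block triangle of each sample. A triangle splits into $O(\log J)$ block-diagonal layers, which accounts for the factor $\ell$.

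**Learning the levels.** We have too few samples to estimate the noise covariance. Instead we take the levels from the spectrum of
$$W_t=W_{t-1}+\theta^2A_tW_{t-1}A_t^\top .$$
This is the second moment of an Oja product whose steps $\pm\theta$ have random signs, and its expected trace involves only $\mathbb E[A_t^\top A_t]$. We sort the columns of $A_t$ by the old matrix $W_{t-1}$ and its rows by the *new* matrix $W_t$. This choice clips large samples automatically. Both the resulting bias and the row variance are charged to a decrease in the resolvents of $W_t$, and these decreases telescope.

**Lower bound.** The antisymmetric matrix $(\frac1{i-j})_{i\ne j\le J}$ has norm at most $\pi$. Flipping the sign of its upper triangle gives a symmetric matrix of norm $\Omega(\log J)$. We hide the antisymmetric matrix in rare samples, and hide the flip in Gaussian noise of small column variance.

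### 1.3 Related work

**Matrix mean estimation.** The closest result is Minsker's [Min18], which extends Catoni's estimator [Cat12] to matrices. It handles non-symmetric samples by Hermitian dilation and therefore pays $V_{\max}$. We borrow its idea of recentering at a preliminary estimate. The bounds of [LM19] for general norms contain the expected norm of a Gaussian with the noise's covariance, which here is $\Omega(\sqrt{V_{\max}})$.

**Asymmetric noise.** Jambulapati, Sidford and Tian [JST24, Section 2.3] meet a factor-$d$ gap between the two variances when sampling the Hessian of a Gaussian convolution. They identify it as an obstacle to matrix approximation, and avoid it by running a stochastic gradient method on a convex quadratic. Chen, Cheng and Fan [CCF21] show that asymmetric noise can improve eigenvalue estimates, for low-rank means and independent noise entries.

**Streaming PCA.** The analyses in [JJK+16, GKTY26] allow non-symmetric updates and assume both variance bounds. Those in [AL17a, HNW21] use symmetric updates. Our proof of Theorem 4 combines a norm-growth argument, as in [AL17b], with a stopped potential, as in [BDF13].

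**Tools.** The logarithmic cost of triangular truncation, its dyadic proof, and the Hilbert matrix example are classical [KP70]. Charging samples to a growing matrix resembles online row sampling [CMP16]. Our lower bound uses rare events as in [DLLO16] and the second moment method for Gaussian mixtures [IS03]. Theorem 3 uses matrix multiplicative weights [AK07].

## 2 Preliminaries

Section 2.1 fixes notation and two standard facts, Section 2.2 states the models, and Section 2.3 shows why averaging fails.

### 2.1 Notation

Throughout, $d\ge16$, $\zeta\in(0,\frac13)$, $L=\log(d/\zeta)$, and $\ell=\log\log d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}X=\frac12(X+X^\top)$. Expectation conditional on the first $t$ steps is $\mathbb E_t$. All unspecified constants are universal. We often use
$$(\operatorname{sym}X)^2\preceq\tfrac12(XX^\top+X^\top X),\qquad (X+Y)(X+Y)^\top\preceq2XX^\top+2YY^\top,$$
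as well as $e^Y\preceq I+Y+Y^2$ for symmetric $Y\preceq I$.

**Fact 1.** *Let $T=\sum_iX_iY_i$. If $\sum_iY_i^\top Y_i\preceq I$, then $TT^\top\preceq\sum_iX_iX_i^\top$. If $\sum_iX_iX_i^\top\preceq I$, then $T^\top T\preceq\sum_iY_i^\top Y_i$.*

*Proof.* $T$ is a block row times a block column, and one of the two is a contraction. ∎

**Fact 2** (cf. [Tro11]). *Let $Y_t$ be adapted and $M_t$ predictable, both bounded symmetric $d\times d$ matrices, with $\mathbb E_{t-1}e^{Y_t}\preceq I+M_t$. Then $\sum_{t\le n}(Y_t-M_t)\preceq\log(d/\delta)I$ with probability at least $1-\delta$.*

*Proof.* By Lieb's theorem, $X\mapsto\operatorname{Tr}\exp(H+\log X)$ is concave on positive definite matrices for each symmetric $H$. Jensen's inequality and $\log X\preceq X-I$ then make $\operatorname{Tr}\exp\sum_{s\le t}(Y_s-M_s)$ a supermartingale starting at $d$. Apply Markov's inequality. ∎

### 2.2 Main problem

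**Model 1.** The matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ are i.i.d. with symmetric mean $\Sigma$, and $\mathbb E[(A_t-\Sigma)^\top(A_t-\Sigma)]\preceq VI$ for a known $V>0$.

**Model 2.** Model 1 holds, and $\|A_t-\Sigma\|\le M$ almost surely for a known $M$.

If it is $V_{\rm row}$ that is bounded, transpose the samples. For mean estimation we need not know which case holds. Run the estimator both ways, so that one of two symmetric outputs $\widehat\Sigma_1,\widehat\Sigma_2$ has error at most $\epsilon$. Choose a unit $v$ with $|v^\top(\widehat\Sigma_1-\widehat\Sigma_2)v|=\|\widehat\Sigma_1-\widehat\Sigma_2\|$. In either case $v^\top A_tv$ has variance at most $V$. The median of means on $n$ fresh samples therefore finds $v^\top\Sigma v$ to within $\epsilon'=O(\sqrt{VL/n})$, for $n=\Omega(L)$. The candidate whose quadratic form at $v$ is closer to this estimate has error at most $3\epsilon+2\epsilon'$.

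### 2.3 Baseline via the empirical mean

Take $A_t=e_1(e_1+g_t)^\top$ with $g_t\sim\mathcal N(0,I)$. Then $\Sigma=e_1e_1^\top$, $V_{\rm col}=1$, and $V_{\rm row}=d$. If $\bar g$ is the average of the $g_t$, the symmetrized empirical mean has error at least $\frac12\|\bar g\|\approx\frac12\sqrt{d/n}$. Its top eigenvector bisects the angle between $e_1$ and $e_1+\bar g$, so it is about $45^\circ$ from $e_1$ when $n=o(d)$.

Symmetry of the mean is essential. Estimating the mean of $e_1(\mu+g_t)^\top$ for an arbitrary $\mu$ is the Gaussian location problem, whose minimax error is $\Theta(\sqrt{d/n})$.

## 3 The Estimator

Let $J=2^K$. For a sequence $P=(P_1,\dots,P_J)$ of symmetric matrices and an interval $\alpha\subseteq[J]$, write $P_\alpha=\sum_{j\in\alpha}P_j$. For two such sequences $P,Q$, define
$$\mathcal T(Q,X,P)=\sum_jQ_jXP_j+2\sum_{i<j}Q_iXP_j.$$
Then
$$\operatorname{sym}\mathcal T(P,X,P)=P_{[J]}XP_{[J]}\quad\text{for symmetric }X.\tag{1}$$

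Let the *layer* $\mathcal L_0$ consist of the pairs $(\{j\},\{j\})$. For $k\in[K]$, let $\mathcal L_k$ consist of the pairs (lower half, upper half) of the dyadic intervals of length $2^k$ in $[J]$. Each $(i,j)$ with $i<j$ is covered by exactly one such pair, so
$$\mathcal T=\mathcal T_0+2\sum_{k=1}^K\mathcal T_k,\qquad\mathcal T_k(Q,X,P)=\sum_{(\alpha,\beta)\in\mathcal L_k}Q_\alpha XP_\beta.\tag{2}$$
Within a layer the $\alpha$'s are disjoint, the $\beta$'s are disjoint, and each pair has $\min\beta\ge\max\alpha$.

For $W\succeq I$ and $j\in[J]$, set
$$F_0(W)=0,\qquad F_j(W)=2^j(W+2^jI)^{-1},\qquad P_j(W)=F_j(W)-F_{j-1}(W).$$
The $P_j(W)$ are positive semidefinite and sum to $F_J(W)\preceq I$. They act as soft projectors onto the eigenvalues of $W$ near $2^j$.

> **Algorithm 1.** Input: $A_1,\dots,A_n$, $\sigma>0$, $\zeta$.
>
> 1. Set $\theta=\sqrt{L/(n\sigma^2)}$ and $W_0=I$. Let $J$ be the least power of two with $J\ge5L$.
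> 2. For $t\in[n]$, with $F=F_J(W_{t-1})$, set
> $$W_t=W_{t-1}+\theta^2A_tW_{t-1}A_t^\top,$$
> $$S_t=\mathcal T\big(P(W_t),A_t,P(W_{t-1})\big)+A_t-FA_tF.$$
> 3. Return $\frac1n\sum_t\operatorname{sym}S_t$.

The analysis rests on a deterministic bound for one layer and one step. It holds for every $A$, however large.

**Lemma 1.** *Let $W\succeq I$, $A\in\mathbb R^{d\times d}$, and $W'=W+\theta^2AWA^\top$. Put $P=P(W)$, $Q=P(W')$, and $D=\sum_{j\in[J]}(F_j(W)-F_j(W'))$. Fix a layer $k$, and let*
$$X=\theta\operatorname{sym}\mathcal T_k(Q,A,P),\qquad X^\circ=\theta\operatorname{sym}\mathcal T_k(P,A,P),\qquad R=\sum_{(\alpha,\beta)\in\mathcal L_k}P_\beta A^\top AP_\beta.$$
*Then $\|X\|\le\sqrt2$, and there is a matrix $Z$ with $0\preceq Z\preceq6I$ and $Z\preceq12D$ such that*
$$X^2\preceq\tfrac12(Z+\theta^2R),\qquad\pm(X-X^\circ)\preceq\tfrac12(Z+\theta^2R).$$

*Proof.* Write $N=W'-W$, $F_j'=F_j(W')$, $G_j=F_j(W)-F'_j$, and $T=\mathcal T_k(Q,A,P)$. Unlabeled sums run over $(\alpha,\beta)\in\mathcal L_k$, and we write $\alpha=\{a+1,\dots,b\}$.

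For $U=W+2^jI$ we have
$$(U+N)\big(U^{-1}-(U+N)^{-1}\big)(U+N)=N+NU^{-1}N\succeq N.$$
Hence
$$0\preceq2^{-j}F_j'NF_j'\preceq G_j\preceq I,\tag{3}$$
which is trivial for $j=0$. Since the $\alpha$'s are disjoint, $\sum(G_a+G_b)\preceq2D$.

*Column variance.* Since $\sum Q_\alpha^2\preceq I$, Fact 1 gives $T^\top T\preceq R$.

*Row variance.* Since $\min\beta\ge b$, we have $P_\beta\preceq I-F_{b-1}(W)\preceq2^{1-b}W$. For $b=1$ this uses $W\succeq I$. Applying Fact 1 to the factors $Q_\alpha AP_\beta^{1/2}$ and $P_\beta^{1/2}$ gives
$$\theta^2TT^\top\preceq\theta^2\sum Q_\alpha AP_\beta A^\top Q_\alpha\preceq\sum2^{1-b}Q_\alpha NQ_\alpha.$$
We bound the last sum in two ways. First, $N\preceq W'$, the matrix $Q_\alpha$ commutes with $W'$, and $2^{-b}W'Q_\alpha\preceq2^{-b}W'F_b'\preceq I$. Therefore
$$\theta^2TT^\top\preceq2\sum Q_\alpha\preceq2I,$$
and in particular $\|X\|\le\sqrt2$. Second, $Q_\alpha=F_b'-F_a'$, so $Q_\alpha NQ_\alpha\preceq2F_b'NF_b'+2F_a'NF_a'$. By (3) and $a<b$,
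$$\theta^2TT^\top\preceq4\sum(G_a+G_b)\preceq8D.$$

*Bias.* Let $H=\sum(P_\alpha-Q_\alpha)^2$. Then $H\preceq2\sum(P_\alpha^2+Q_\alpha^2)\preceq4I$. Since $P_\alpha-Q_\alpha=G_b-G_a$ and $G_j^2\preceq G_j$, we also have $H\preceq2\sum(G_a+G_b)\preceq4D$. For every vector $v$,
$$|v^\top(X-X^\circ)v|\le\sum\|(Q_\alpha-P_\alpha)v\|\cdot\theta\|AP_\beta v\|\le\tfrac12v^\top(H+\theta^2R)v.$$
All claims now hold with $Z=\theta^2TT^\top+H$. ∎

The matrix $R$ is controlled in expectation by the column second moment, while $D$ telescopes along every sample path. One supermartingale uses both properties.

**Proposition 1.** *Let $A_1,\dots,A_n$ be i.i.d. with symmetric mean $\Sigma$ and $\mathbb E[A_t^\top A_t]\preceq\sigma^2I$. With probability at least $1-\zeta$, Algorithm 1 has operator norm error $O(\sigma\log(L)\sqrt{L/n})$.*

*Proof.* Fix a layer and a sign, and index the objects of Lemma 1 by the step $t$. Let $c=\frac1{26}$ and $Y_t=c(\pm X_t-Z_t)\preceq I$. Lemma 1 gives
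$$Y_t\preceq\pm cX_t^\circ-\tfrac c2Z_t+\tfrac c2\theta^2R_t,\qquad Y_t^2\preceq2c^2(X_t^2+Z_t^2)\preceq13c^2Z_t+c^2\theta^2R_t.$$
The $Z_t$ terms cancel in the sum, so $e^{Y_t}\preceq I\pm cX_t^\circ+c\theta^2R_t$. Since $P(W_{t-1})$ is predictable, $\mathbb E_{t-1}R_t\preceq\sigma^2\sum P_\beta^2\preceq\sigma^2I$. Moreover,
$$\sum_tZ_t\preceq12\sum_{j\in[J]}\big(F_j(W_0)-F_j(W_n)\big)\preceq12JI.$$
Apply Fact 2 with $M_t=c(\pm\mathbb E_{t-1}X_t^\circ+\theta^2\sigma^2I)$ and $\delta=\zeta/(4K+4)$. By a union bound, with probability at least $1-\zeta/2$ every layer satisfies
$$\Big\|\sum_t(X_t-\mathbb E_{t-1}X_t^\circ)\Big\|\le12J+n\theta^2\sigma^2+26\log\frac{(4K+4)d}\zeta=O(L).\tag{4}$$

Let $E_t=A_t-\Sigma$ and $\Xi_t=E_t-FE_tF$, where $F=F_J(W_{t-1})$. By (1) and (2), $\operatorname{sym}S_t-\Sigma$ equals $\operatorname{sym}\Xi_t$ plus the sum over layers of $\theta^{-1}(X_t-\mathbb E_{t-1}X_t^\circ)$, with coefficients $1$ or $2$. By (4), the layers contribute error
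$$O\Big(\frac{(K+1)L}{n\theta}\Big)=O\Big(\sigma\log(L)\sqrt{L/n}\Big).$$

It remains to bound the martingale differences $\Xi_t$. We have $\mathbb E\operatorname{Tr}W_t\le d(1+\theta^2\sigma^2)^t\le de^L$, and
$$\|\Xi_t\|_F^2\le4\|I-F\|^2\|E_t\|_F^2\le4\cdot2^{-J}\operatorname{Tr}(W_{t-1})\|E_t\|_F^2.$$
Since $\mathbb E\|E_t\|_F^2\le d\sigma^2$ and $2^J\ge e^{3L}$, it follows that $\mathbb E\|\Xi_t\|_F^2\le4\sigma^2\zeta^2$. By orthogonality and Markov's inequality, $\|\frac1n\sum_t\Xi_t\|_F^2\le8\sigma^2\zeta/n$ with probability at least $1-\zeta/2$. ∎

To finish, we replace the second moment by the variance, and $\log L$ by $\ell$.

**Theorem 1.** *Under Model 1, suppose $n\ge C\ell^2L\log d$ for a large enough constant $C$. A single-pass, polynomial-time algorithm returns a symmetric $\widehat\Sigma$ such that, with probability at least $1-\zeta$,*
$$\|\widehat\Sigma-\Sigma\|=O\Big(\log\log d\cdot\sqrt{\frac{V\log(d/\zeta)}n}\Big).$$

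*Proof.* At failure probability $d^{-3}$, Proposition 1 gives error at most $C_1\sigma\ell\sqrt{\log(d)/m}$ from $m$ samples. Split the data into $g=\lceil2L/\log d\rceil$ groups of size $\lfloor n/g\rfloor$, and treat each group as follows.

Let $\Sigma_0$ be the symmetric part of the group's first sample. By Markov's inequality in Frobenius norm, $\|\Sigma_0-\Sigma\|\le d^2\sqrt V$ except with probability $d^{-3}$. Suppose that $\|\Sigma_r-\Sigma\|\le\epsilon_r=2^{-r}d^2\sqrt V$ and $\epsilon_r\ge\sqrt V$. For fresh samples, $A_t-\Sigma_r$ has a symmetric mean and column second moment at most $V+\epsilon_r^2\le4\epsilon_r^2$. Run Algorithm 1 with $\sigma=2\epsilon_r$ on $\lceil16C_1^2\ell^2\log d\rceil$ such samples, and add its output to $\Sigma_r$. The result $\Sigma_{r+1}$ has error at most $\epsilon_{r+1}$.

After $\lceil2\log_2d\rceil$ rounds the error is at most $\sqrt V$, and at most half of the group has been used. A last round on the remaining samples, with $\sigma=2\sqrt V$, has error at most
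$$\epsilon=O\big(\ell\sqrt{Vg\log(d)/n}\big)=O\big(\ell\sqrt{VL/n}\big).$$

Each group fails with probability at most $(2\log_2d+3)d^{-3}\le d^{-2}$. Hence at least half of the groups fail with probability at most $2^gd^{-g}\le d^{-g/2}\le\zeta$. As in [NY83], return an estimate that lies within $2\epsilon$ of more than half of the estimates. When a majority succeed, such an estimate exists and has error at most $3\epsilon$. ∎

## 4 Mean Estimation Lower Bound

Throughout this section $d$ exceeds a universal constant, $L\le\exp(\sqrt{\log d})$, and $n\ge L$. Set
$$p=\frac L{8n},\qquad\epsilon=\frac{\sqrt p}\pi,\qquad\kappa=\lceil L^6\rceil,\qquad J=\Big\lfloor\frac{\log d}{3\log\kappa}\Big\rfloor,\qquad d_j=\kappa^j.$$
Then $J\le L$, $\log J-1\ge\ell/3$, and $d':=\sum_{j\le J}d_j\le2d^{1/3}\le\sqrt d$.

Decompose $\mathbb R^{d'}=\bigoplus_{j\le J}\mathbb R^{d_j}$. Let $G$ be a random matrix with independent entries, distributed as $\mathcal N(0,\frac1{Jd_i})$ in each block $(i,j)$ with $i<j$, and zero elsewhere. Then $\mathbb E[G^\top G]$ is block diagonal with $j$th block $\frac{j-1}JI$, so $\mathbb E[G^\top G]\preceq I$.

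Draw $u_j$ uniformly from $\{\pm d_j^{-1/2}\}^{d_j}$, independently for each $j$. View the $u_j$ as orthonormal vectors in $\mathbb R^{d'}$, and define
$$U=2\epsilon\sum_{i<j}\frac{u_iu_j^\top}{j-i},\qquad B=\epsilon\sum_{i\ne j}\frac{u_iu_j^\top}{i-j},\qquad\text{so that}\quad U+B=\epsilon\sum_{i\ne j}\frac{u_iu_j^\top}{|i-j|}.$$
Hilbert's inequality [HLP52] says that the matrix with entries $\frac1{i-j}$ off the diagonal and zeros on it has norm at most $\pi$. Thus $\|B\|\le\sqrt p$. The matrix $U+B$ is symmetric, and its quadratic form at $J^{-1/2}\sum_ju_j$ gives
$$\|U+B\|\ge\frac{2\epsilon}J\sum_{k=1}^{J-1}\frac{J-k}k\ge2\epsilon(\log J-1)\ge\frac{2\epsilon\ell}3.\tag{5}$$

We first show that the noise $G$ hides $U$.

**Lemma 2.** *Let $\nu_0$ be the law of $n$ independent copies $G_t$ of $G$. Let $\bar\nu$ be the law of $(G_t+U)_{t\le n}$, where the $u_j$ are drawn once. Then $\mathrm{TV}(\nu_0,\bar\nu)\le\frac12$.*

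*Proof.* Let $u'$ be an independent copy of $u$, and put $z_j=\sqrt{d_j}\langle u_j,u_j'\rangle$. The $z_j$ are independent normalized sums of signs, so $\mathbb Ee^{sz_j^2}\le(1-2s)^{-1/2}$ for $0\le s<\frac12$. Integrating the product of two Gaussian likelihood ratios gives
$$1+\chi^2(\bar\nu\,\|\,\nu_0)=\mathbb E\exp\Big(\sum_{i<j}c_{ij}z_iz_j\Big),\qquad c_{ij}=\frac{4n\epsilon^2J}{(j-i)^2}\sqrt{\frac{d_i}{d_j}}\le\frac1{2\pi^2J(j-i)^2}.$$
The inequality uses $4n\epsilon^2=L/(2\pi^2)$, $\sqrt{d_i/d_j}\le L^{-3}$, and $J\le L$. Since $z_iz_j\le\frac12(z_i^2+z_j^2)$, the exponent is at most $\frac1{12J}\sum_jz_j^2$. Therefore $1+\chi^2\le(1-\frac1{6J})^{-J/2}\le\sqrt{6/5}$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\frac12$. ∎

**Theorem 2.** *There are constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $V>0$, $L\le\exp(\sqrt{\log d})$, and $n\ge L$. For every estimator $\widehat\Sigma$, some instance of Model 1 has*
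$$\Pr\Big[\|\widehat\Sigma-\Sigma\|\ge c\log\log d\cdot\sqrt{\frac{V\log(d/\zeta)}n}\Big]>\zeta.$$

*Proof.* By scaling, take $V=2$. Consider two laws for a $d'\times d'$ sample:
$$\text{type }0:\ A=G,\qquad\qquad\text{type }1:\ A=G+U+\frac\xi pB,$$
where $\xi\sim\mathrm{Bernoulli}(p)$ is independent of $G$. For fixed $u$, type 1 has the symmetric mean $U+B$, and its column variance is at most $1+\|B\|^2/p\le2$. So both types satisfy Model 1.

Place $m=\lfloor\sqrt d\rfloor$ independent blocks along the diagonal, and pad with zeros to dimension $d$. Each block receives its own uniformly random type and its own $u$, fixed across the $n$ samples. Every outcome of this prior is an instance of Model 1. By (5), an estimate with error below $\epsilon\ell/3$ reveals all $m$ types through the norms of its diagonal blocks.

Let $\nu_1$ be the law of the data in a type 1 block, averaged over $u$. Restricting to the event that $\xi=0$ in all $n$ samples gives $\nu_1\ge(1-p)^n\bar\nu$ as measures. By Lemma 2,
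$$\int\min(\nu_0,\nu_1)\ge\tfrac12(1-p)^n\ge\tfrac12e^{-2pn}=\tfrac12(\zeta/d)^{1/4}.$$
The blocks are independent under the prior, so any rule finds all the types with probability at most
$$\Big(\tfrac12\int\max(\nu_0,\nu_1)\Big)^m\le\exp\Big(-\tfrac m4(\zeta/d)^{1/4}\Big)\le e^{-2\zeta}<1-\zeta.$$
Hence on some instance the error is at least $\epsilon\ell/3=\Omega(\ell\sqrt{L/n})$ with probability greater than $\zeta$. ∎

Adding a fixed multiple of $I$ to every sample shows that Theorem 2 also holds for positive semidefinite means.

## 5 Known Covariance and Bounded Noise

The construction in Section 4 uses large, rare samples in unknown directions. We now show that the factor $\ell$ leaves the leading term if the covariance is known or the noise is bounded.

**Proposition 2.** *Under Model 1, there is a linear map $\mathcal S$ from $\mathbb R^{d\times d}$ to the symmetric matrices, depending only on the covariance of the entries of $A_t$, such that*
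$$\mathbb E\,\mathcal S(A_t)=\Sigma,\qquad\mathbb E\big[(\mathcal S(A_t)-\Sigma)^2\big]\preceq VI.$$

*Proof.* Let $\mathcal S$ range over the affine space of linear projections onto the symmetric matrices. Let $\rho$ range over positive semidefinite matrices of unit trace. With $E=A_t-\Sigma$, put
$$h(\mathcal S,\rho)=\operatorname{Tr}\big(\rho\,\mathbb E[\mathcal S(E)^2]\big)=\mathbb E\|\mathcal S(E)\rho^{1/2}\|_F^2.$$
Fix $\rho$ and $s>0$, and let $\mathcal S$ be the orthogonal projection for the Euclidean norm $X\mapsto\|X(\rho+sI)^{1/2}\|_F$. Then
$$h(\mathcal S,\rho)\le\mathbb E\|E(\rho+sI)^{1/2}\|_F^2\le V(1+sd).$$
Thus $\inf_{\mathcal S}h(\mathcal S,\rho)\le V$ for each $\rho$. The function $h$ is continuous, convex in $\mathcal S$, and linear in $\rho$ on a compact convex set. The minimax theorem gives $\inf_{\mathcal S}\|\mathbb E[\mathcal S(E)^2]\|\le V$.

The infimum is attained, because $\mathcal S(E)$ ranges over a finite-dimensional affine space of random matrices on which the objective is continuous and at least $\frac1d\mathbb E\|\mathcal S(E)\|_F^2$. Finally, $\mathcal S(\Sigma)=\Sigma$. ∎

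For $n$ i.i.d. symmetric samples with $\|\mathbb EY^2\|\le\sigma^2$, the estimator of [Min18, Theorem 3.1] has error at most $\sigma\sqrt{2\log(2d/\zeta)/n}$ with probability at least $1-\zeta$. Apply it to the $\mathcal S(A_t)$, in place of Proposition 1, in the proof of Theorem 1. This gives error $O(\sqrt{VL/n})$ for $n=\Omega(L\log d)$.

Under an almost sure bound, suitable projections can be learned online.

**Theorem 3.** *Under Model 2 with $n\ge2$, a single-pass, polynomial-time algorithm returns a symmetric $\widehat\Sigma$ such that, with probability at least $1-\zeta$,*
$$\|\widehat\Sigma-\Sigma\|=O\Big(\sqrt{\frac{VL}n}+\frac{\ell ML}n\Big).$$

*Proof.* Arrange the samples in $m=\lfloor n/2\rfloor$ pairs $(A_t,\tilde A_t)$. Let $J=2^K$ be the least power of two with $J\ge\log_2(4d)$, and let $b=2(2K+1)M=O(\ell M)$. At step $t$, let $\rho_t$ be $\exp(\sum_{s<t}Z_s)$ normalized to unit trace, and let $\tilde\rho_t=\rho_t+I/d$. For $j\in[J]$, let $P_j$ be the spectral projector of $\tilde\rho_t$ for the interval $[2^{j-1}/d,\,2^j/d)$. These projectors sum to $I$. Define
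$$\mathcal S_t(X)=\operatorname{sym}\mathcal T(P,X,P),\qquad Z_t=b^{-2}\,\mathcal S_t(A_t-\tilde A_t)^2,\qquad\widehat\Sigma=\frac1m\sum_t\mathcal S_t(A_t).$$
By (1), $\mathcal S_t$ fixes symmetric matrices. By (2) and Fact 1, $\|\mathcal S_t(X)\|\le(2K+1)\|X\|$, so $0\preceq Z_t\preceq I$.

The symmetric matrix $S=\mathcal S_t(X)$ has blocks $P_iXP_j$ for $i<j$ and $\operatorname{sym}(P_jXP_j)$ on the diagonal. Therefore
$$\operatorname{Tr}(\rho_tS^2)\le\sum_{i,j}\frac{2^j}d\|P_iSP_j\|_F^2\le2\sum_{i\le j}\frac{2^j}d\|P_iXP_j\|_F^2\le4\|X\tilde\rho_t^{1/2}\|_F^2.$$
Since $\operatorname{Tr}\tilde\rho_t=2$, this gives $\mathbb E_{t-1}\operatorname{Tr}(\rho_tZ_t)\le16V/b^2$. The Golden–Thompson inequality $\operatorname{Tr}e^{H+Z}\le\operatorname{Tr}(e^He^Z)$ and the bound $e^{Z_t}\preceq I+2Z_t$ now yield $\mathbb E\operatorname{Tr}\exp\sum_tZ_t\le d\exp(32mV/b^2)$. So, with probability at least $1-\zeta/3$,
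$$\Big\|\sum_tZ_t\Big\|\le\frac{32mV}{b^2}+\log\frac{3d}\zeta.\tag{6}$$

Let $X_t=\mathcal S_t(A_t-\Sigma)/b$. Then $\|X_t\|\le\frac12$, $\mathbb E_{t-1}X_t=0$, and $\mathbb E_{t-1}Z_t=2\mathbb E_{t-1}X_t^2$. For $0<\tau\le\frac13$, the matrix $Y_t=\pm\tau X_t-2\tau^2Z_t$ satisfies $Y_t^2\preceq2\tau^2X_t^2+8\tau^4Z_t$. Hence
$$\mathbb E_{t-1}e^{Y_t}\preceq I+(8\tau^4-\tau^2)\mathbb E_{t-1}Z_t\preceq I.$$
By Fact 2, with probability at least $1-2\zeta/3$,
$$\Big\|\sum_tX_t\Big\|\le2\tau\Big\|\sum_tZ_t\Big\|+\frac1\tau\log\frac{3d}\zeta.$$
Insert (6), take $\tau=\min\{\frac13,\,b\sqrt{L/(mV)}\}$, and multiply by $b/m$. ∎

## 6 Application to Gap-Free PCA

Now let $\Sigma\succeq0$ have top eigenvalue $\lambda>0$, and fix $\gamma,\Delta\in(0,1)$. Let $\Pi$ project onto the eigenvectors with eigenvalues below $(1-\gamma)\lambda$. As in [GKTY26], a unit vector $w$ is a *$(\gamma,\Delta)$-cPCA* if $\|\Pi w\|^2\le\Delta$.

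If $\|\widehat\Sigma-\Sigma\|\le\epsilon$, a top eigenpair $(\hat\lambda,w)$ of $\widehat\Sigma$ satisfies $(\gamma\lambda-\epsilon)\|\Pi w\|\le\|(\hat\lambda I-\Sigma)w\|\le\epsilon$. So $\epsilon=\frac12\gamma\lambda\sqrt\Delta$ suffices, and Theorems 1 and 3 give offline cPCA algorithms. In particular, Theorem 3 uses
$$O\Big(\frac{VL}{\lambda^2\gamma^2\Delta}+\frac{\ell ML}{\lambda\gamma\sqrt\Delta}\Big)$$
samples. This is the one-sided counterpart of [GKTY26, Proposition 1].

These methods store $d\times d$ matrices. Oja's algorithm [Oja82] stores one vector. It starts from a uniformly random unit $w_0$ and lets $w_t$ be the normalization of $(I+\eta A_t)w_{t-1}$, with $w_t=w_{t-1}$ if that vector is zero. The trace bound of [GKTY26, Lemma 3] uses both variances, so we follow the normalized iterate instead.

Let $\Pi'$ project onto the eigenvectors with eigenvalues below $(1-\frac\gamma2)\lambda$. Write $x_t=\|\Pi w_t\|^2$, $y_t=\|\Pi'w_t\|^2$, and $\omega=\eta\gamma\lambda$.

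**Lemma 3.** *Under Model 1 with $\Sigma\succeq0$ and $\eta\lambda\le1$, the following hold.*

1. $\mathbb E_{t-1}\|(I+\eta A_t)w_{t-1}\|^2\le(1+\eta\lambda)^2\exp(\eta^2V-\frac\omega4y_{t-1})$.
2. $\mathbb E_{t-1}y_t\le y_{t-1}+4\eta^2V$.
3. *If $y_{t-1}\le\frac12$, then* $\mathbb E_{t-1}x_t\le(1-\frac\omega5)x_{t-1}+4\eta^2V$.

*Proof.* Drop the index $t-1$. Let $u=(I+\eta\Sigma)w$ and $\xi=\eta(A_t-\Sigma)w$. Then $\|u\|\ge1$, and conditionally $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\eta^2V$. Let $r_0,r_1,r_2$ be the values of $(1+\eta\mu)^2$ at $\mu=(1-\gamma)\lambda$, $(1-\frac\gamma2)\lambda$, and $\lambda$. They satisfy $r_1\le(1-\frac\omega4)r_2$ and $r_1\ge(1+\frac\omega2)r_0$. The first claim follows from $\mathbb E\|u+\xi\|^2\le r_2(1-y)+r_1y+\eta^2V$.

Next, $\|\Pi'u\|^2\le r_1y$ and $\|(I-\Pi')u\|^2\ge r_1(1-y)$. Similarly, $\|\Pi u\|^2\le r_0x$ and $\|(I-\Pi)u\|^2\ge r_0(y-x)+r_1(1-y)$. Hence
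$$\frac{\|\Pi'u\|^2}{\|u\|^2}\le y,\qquad\frac{\|\Pi u\|^2}{\|u\|^2}\le\frac x{1+\frac\omega2(1-y)},$$
and the last expression is at most $(1-\frac\omega5)x$ when $y\le\frac12$.

It remains to show that adding $\xi$ raises either ratio by at most $4\eta^2V$ in expectation. Divide $u$ and $\xi$ by $\|u\|$, which only shrinks $\xi$. Let $\delta$ be the change in the ratio for $\Pi$, and let $H=\Pi-\|\Pi u\|^2I$. Then $\delta\|u+\xi\|^2=2u^\top H\xi+\xi^\top H\xi$. Also $|\delta|\le\min\{1,\|\xi\|\}$: it is at most the sine of the angle between $u$ and $u+\xi$, and $\|\xi\|=1$ if $u+\xi=0$. Thus
$$\delta=2u^\top H\xi+\xi^\top H\xi-\delta\,(2u^\top\xi+\|\xi\|^2)\le2u^\top H\xi+4\|\xi\|^2.$$
Take expectations. The argument for $\Pi'$ is the same. ∎

**Theorem 4.** *Under Model 1 with $\Sigma\succeq0$, let $\Lambda=\log(d/\Delta)$. There are constants $a,C$ such that, if*
$$n\ge C\Big(\frac V{\lambda^2\gamma^2}\Big(\frac\Lambda\Delta+\Lambda^2\Big)+\frac\Lambda\gamma\Big),$$
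*then Oja's algorithm with $\eta=\frac{a\Lambda}{\gamma\lambda n}$ returns a $(\gamma,\Delta)$-cPCA with probability at least $0.9$.*

*Proof.* We choose $a$ large and then $C$ large. Then $\eta\lambda\le1$, and $q=n\eta^2V\le a^2/C$ is as small a constant as we wish. Let $h=\lceil n/2\rceil$, let $v$ be a unit top eigenvector of $\Sigma$, and set
$$B=(1+\eta\lambda)^{-h}(I+\eta A_h)\cdots(I+\eta A_1).$$

The scalar $v^\top Bv$ has mean $1$ and second moment at most $\mathbb E\|Bv\|^2\le e^q$. By Chebyshev's inequality, $\|B^\top v\|\ge v^\top Bv\ge\frac12$ except with probability $0.01$. Since $w_0$ is uniform and independent of $B$, except with further probability $0.01$ we have
$$\|Bw_0\|\ge|\langle B^\top v,w_0\rangle|\ge\frac1{200\sqrt d}.$$
By Lemma 3(1), the variable $\|Bw_0\|^2\exp(\frac\omega4\sum_{t<h}y_t-q)$ has mean at most $1$, so it exceeds $100$ with probability at most $0.01$. Thus, with probability at least $0.97$,
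$$\frac\omega4\sum_{t<h}y_t\le q+\log(4\cdot10^6d).$$
Since $\omega h\ge a\Lambda/2$, on this event there is a first time $\tau<h$ with $y_\tau\le0.01$.

Condition on the history up to such a stopping time $\tau$. By Lemma 3(2), $y_t+4\eta^2V(n-t)$ is a nonnegative supermartingale. Its maximal inequality shows that $y_t$ later exceeds $\frac12$ with probability at most $2(0.01+4q)\le0.03$. Let $\mathcal G_t$ be the event that $y_s\le\frac12$ for all $\tau\le s<t$. Applying Lemma 3(3) recursively to $x_t\mathbf 1_{\mathcal G_t}$, and using $n-\tau\ge n/2$, gives
$$\mathbb E_\tau[x_n\mathbf 1_{\mathcal G_n}]\le e^{-\omega n/10}+\frac{20\eta^2V}\omega=e^{-a\Lambda/10}+\frac{20a\Lambda V}{\lambda^2\gamma^2n}\le0.02\Delta.$$
By Markov's inequality, the total failure probability is at most $0.03+0.03+0.02<0.1$. ∎

Symmetric samples satisfy $V_{\rm col}=V_{\max}$, so the lower bound $\Omega(V/(\lambda^2\gamma^2\Delta))$ of [GKTY26, Theorem 2], for $\gamma,\Delta<\frac14$, applies to Model 1. The variance term of Theorem 4 is therefore optimal up to logarithmic factors.
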